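# The Dimension of the Hub Covering Polytope by a Single Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamacher and Meyer showed that the polytope of Wagner's hub covering model, with $n$ nodes and $q$ valid allocations, has dimension $q-n$ whenever the cover radius is at least the largest discounted cost. We prove this theorem by one substitution. Eliminating the hub variables leaves a set packing problem in $q-n$ variables, whose polytope contains the standard simplex. Under the same hypothesis, and if $q>n$, the substitution also decides which of the model's inequalities define facets.

*Key words:* hub covering, dimension, set packing, cliques, facets

## 1 Introduction

In a hub network, traffic from an origin travels to its hub, continues at a discount to the hub of its destination, and is delivered from there. If delivery must meet a deadline, one asks for the fewest hubs that keep every route within a given length. With each node attached to a single hub, this is the *hub covering problem* (HCoP).

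The problem goes back to Campbell [2] in 1994. In 2003, Kara and Tansel [4] gave a new model and its linearization, and in 2004 Wagner [8] reduced the number of variables and constraints by preprocessing. The polytope of Wagner's model was studied in 2006 by Hamacher and Meyer [3]. Their main result, Theorem 2 of [3], gives its dimension. Their proof, the only one known to us, bounds the dimension from above by the rank of the allocation equations. It then bounds it from below by listing affinely independent points of two types, whose feasibility is left to the reader.

We instead solve the allocation equations for the hub variables. Every remaining constraint then says that a sum of distinct variables is at most one, and the dimension can be read off. No rank has to be determined, no points have to be constructed and tested for independence in the original space, and one observation settles feasibility for all constraints. The proof in [3] is already short, so for the theorem alone the saving is in steps rather than lines. The saving is larger for the facet results of [3], which reduce to a test for maximal cliques.

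The technique is not new. Avella and Sassano [1] described the $p$-median polytope, in allocation variables only, as an integral slice of a stable set polytope. As we recall, Labbé and Yaman [5] use the same elimination for concentrator location. The clique criterion is due to Padberg [7], and Landete and Peiró [6] use clique inequalities for other hub models. Our contribution is to observe that Wagner's incompatibility constraints never contain a hub variable, so that the technique applies to HCoP.

Section 2 states the model. Section 3 proves the theorem and derives the facet results, and Section 4 concludes.

## 2 Model formulation

Let $V=\{1,\dots,n\}$ be a set of nodes with costs $c_{ij}=c_{ji}\ge 0$ and $c_{ii}=0$. Let $\alpha\in[0,1]$ be the discount factor and $\beta$ the cover radius. If $i$ is allocated to hub $k$ and $j$ to hub $m$, the route from $i$ to $j$ has length $c_{ik}+\alpha c_{km}+c_{jm}$. The triangle inequality, assumed in [3], will not be needed.

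We take Wagner's model in the form given in [3]. Its *valid allocations* and *incompatible assignments* are

$$VA=\{(i,k): 2c_{ik}\le\beta,\ \ c_{ik}+\alpha\max_j c_{kj}\le\beta\},$$

$$IA=\{(i,k,j,m): (i,k),(j,m)\in VA,\ i<j,\ k\ne j,\ i\ne m,\ c_{ik}+\alpha c_{km}+c_{jm}>\beta\}.$$

For each $(i,k)\in VA$, a binary variable $x_{ik}$ indicates that $i$ is allocated to $k$. Thus $x_{kk}=1$ means that $k$ is a hub. One minimizes $\sum_k x_{kk}$ subject to

$$\sum_{k:(i,k)\in VA}x_{ik}=1\qquad \forall\, i\in V, \tag{1}$$

$$x_{ik}\le x_{kk}\qquad\forall\,(i,k)\in VA, \tag{2}$$

$$x_{ik}+x_{jm}\le 1\qquad\forall\,(i,k,j,m)\in IA. \tag{3}$$

This model is called HCoP-W1 in [3]. The model HCoP-W2 arises from it by merging constraints (3) in a way that preserves the binary solutions. For example, those with common $i,k,j$ can be replaced by

$$x_{ik}+\sum_{m:(i,k,j,m)\in IA}x_{jm}\le 1, \tag{4}$$

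because by (1) at most one $x_{jm}$ equals 1. The binary solutions of the two models therefore have the same convex hull, which we denote by $\mathcal P$.

We write $A=\{(i,k)\in VA: i\ne k\}$, and $A_k$ for the set of pairs in $A$ with first entry $k$. For $K\subseteq A$, let $x(K)=\sum_{a\in K}x_a$.

## 3 Polyhedral properties

### 3.1 Dimension

**Theorem 1** (Hamacher and Meyer [3]) *If $\beta\ge\alpha\max_{i,j}c_{ij}$ and $q=|VA|$, then $\dim\mathcal P=q-n$.*

**PROOF.** By hypothesis, $VA$ contains every pair $(k,k)$, so $|A|=q-n$. No hub variable occurs in (3): if $j=m$, the route length is $c_{ik}+\alpha c_{km}$, which is at most $\beta$ since $(i,k)\in VA$, and the case $i=k$ is symmetric.

Read (1) as the substitution $x_{kk}=1-x(A_k)$. It identifies the solution space of (1) affinely with $\mathbb R^A$. It leaves (3) unchanged and turns the conditions $x_{kk}\in\{0,1\}$ and (2), for $x\in\{0,1\}^A$, into

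$$x(A_k)\le 1\quad\forall\,k\in V,\qquad\qquad x_{ik}+x(A_k)\le 1\quad\forall\,(i,k)\in A. \tag{5}$$

Each constraint in (3) and (5) bounds a sum of distinct variables by 1, so the origin and all unit vectors are feasible. Hence $\mathcal P$ is full-dimensional in $\mathbb R^A$. $\square$

The origin and the unit vectors are the networks with at most one non-hub node. These are also the points used in [3]. The following example shows that in general there are no others to choose from.

**Example 2** Split an even number $n\ge4$ of nodes into couples, with cost 1 inside a couple and cost 2 between different couples. Let $\alpha=1/2$ and $\beta=2$. Then $A$ consists of the $n$ allocations of a node to its partner. Two allocations in the same couple exclude each other by (5). Two in different couples give a route of length 3 and exclude each other by (3). So $\mathcal P$ is exactly the standard simplex in $\mathbb R^A$.

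### 3.2 Facets

In this subsection we assume $\beta\ge\alpha\max_{i,j}c_{ij}$ and $q>n$. (For $q=n$ the polytope is a point.) We continue to work in $\mathbb R^A$ and write $e_a$ for the unit vectors.

Define a graph $\Gamma$ on $A$ by joining two distinct allocations if they occur together in a constraint (3) or (5). The feasible binary points are precisely the incidence vectors of the stable sets of $\Gamma$. The neighbourhood $N(s,t)$ of $(s,t)\in A$ is the set called $IA^{(s,t)}$ in [3].

The next statement is the classical clique criterion [7]. We include its standard proof.

**Proposition 3** *For a clique $K$ of $\Gamma$, the valid inequality $x(K)\le1$ defines a facet of $\mathcal P$ if and only if $K$ is maximal.*

**PROOF.** The empty clique is not maximal and gives the empty face, which is not a facet since $\dim\mathcal P\ge1$. Let $K\neq\emptyset$. If some $b\notin K$ is adjacent to all of $K$, the face satisfies the two independent equations $x(K)=1$ and $x_b=0$, so it is not a facet.

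Otherwise, each $b\in A\setminus K$ has a non-neighbour $a(b)\in K$. The $|A|$ feasible points $e_a$ $(a\in K)$ and $e_b+e_{a(b)}$ $(b\in A\setminus K)$ lie on the face and form a basis of $\mathbb R^A$. The origin does not lie on the face, so the face is a facet. $\square$

**Proposition 4** *Let $k\in V$ and, where it occurs, $(i,k)\in A$.*

*(a) The inequality $x_{ik}\ge0$ defines a facet of $\mathcal P$.*

*(b) The inequality $x_{kk}\le1$ defines a facet if and only if $|A_k|=1$.*

*(c) Each inequality in the table defines a facet if and only if $\bigcap_{a\in K}N(a)=\emptyset$. For $K=\emptyset$, the intersection is understood to be $A$.*

| Inequality | $K$ |
|---|---|
| $x_{kk}\ge0$ | $A_k$ |
| $x_{ik}\le1$ | $\{(i,k)\}$ |
| $x_{ik}\le x_{kk}$ | $\{(i,k)\}\cup A_k$ |
| (3) | $\{(i,k),(j,m)\}$ |
| (4) | $\{(i,k)\}\cup\{(j,m):(i,k,j,m)\in IA\}$ |
| $x_{jm}+\sum_{l:(i,l,j,m)\in IA}x_{il}\le1$, for $(j,m)\in A$ | $\{(j,m)\}\cup\{(i,l):(i,l,j,m)\in IA\}$ |

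**PROOF.** (a) The face contains the origin and all unit vectors except $e_{(i,k)}$.

(b) The inequality reads $x(A_k)\ge0$. If $A_k=\emptyset$, its face is all of $\mathcal P$. If $|A_k|=1$, part (a) applies. If $|A_k|\ge2$, its face lies in two coordinate hyperplanes.

(c) After the substitution, each inequality reads $x(K)\le 1$. Each $K$ is a clique by (3) and (5), and a clique is maximal exactly when its members have no common neighbour. Now apply Proposition 3. $\square$

Part (a) is Proposition 4 of [3]. Part (c) contains the sufficient conditions of Propositions 8–11 of [3] and shows that they are also necessary.

Two statements of [3] need adjusting. Proposition 5 there counts the allocations *into* $k$, whereas (b) shows that those *out of* $k$ must be counted. Proposition 6 there states that $x_{ik}\le1$ with $i\ne k$ is never a facet, whereas by (c) it is one exactly when $(i,k)$ is isolated in $\Gamma$. One instance shows both differences.

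**Example 5** Let $n=3$, $c_{12}=1$, $c_{23}=3$, $c_{13}=4$, $\alpha=1$ and $\beta=4$. Then $A=\{(1,2)\}$, and $\mathcal P$ is the segment $0\le x_{12}\le1$. Thus $x_{12}\le1$ defines a facet. Exactly one allocation in $A$ enters node 2, but $x_{22}=1$ on all of $\mathcal P$, so $x_{22}\le1$ does not define a facet.

## 4 Conclusion and Outlook

For $\beta\ge\alpha\max_{i,j}c_{ij}$, eliminating the hub variables turns the hub covering polytope into the stable set polytope of a graph with $q-n$ vertices. This gives its dimension and, for $q>n$, exact facet conditions for the inequalities of the model. It also shows that an aggregated constraint (4) which is not a facet can be strengthened to one by extending its clique greedily. We have not tested whether doing so shortens computation times.

## References

[1] Avella P and Sassano A. On the p-median polytope. Mathematical Programming, 89:395–411, 2001.

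[2] Campbell JF. Integer programming formulations of discrete hub location problems. European Journal of Operational Research, 72:387–405, 1994.

[3] Hamacher HW and Meyer T. Hub cover and hub center problems. Report in Wirtschaftsmathematik 98, Technische Universität Kaiserslautern, 2006.

[4] Kara BY and Tansel BC. The single-assignment hub covering problem: models and linearizations. Journal of the Operational Research Society, 54:59–64, 2003.

[5] Labbé M and Yaman H. Polyhedral analysis for concentrator location problems. Computational Optimization and Applications, 34:377–407, 2006.

[6] Landete M and Peiró J. Some new clique inequalities in four-index hub location models. European Journal of Operational Research, 318:768–777, 2024.

[7] Padberg MW. On the facial structure of set packing polyhedra. Mathematical Programming, 5:199–215, 1973.

[8] Wagner B. Model formulations for hub covering problems. Schriften zur Quantitativen Betriebswirtschaftslehre Nr. 3, 2004.
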